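# How Masked Diffusion Models Can Learn to Compute in Their Decoding Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion model chooses where to write as well as what to write. We prove that gradient training can place an entire computation in the first choice. For every Boolean circuit and every $\varepsilon>0$, we construct a corpus in which the circuit's output is accompanied by text that is $\varepsilon$-close in total variation to uniform noise. Stochastic gradient descent, on masks selected by the model's own confidence, learns the circuit to error $\varepsilon$ in polynomially many steps under any prompt distribution. At a typical training step, top-probability decoding with one sampled token per step writes near-noise, records every gate value in the mask pattern, and produces the answer. This holds for a linear denoiser with a bitwise output head, and remains true when any bounded, jointly trained backbone is added. In a fixed order, a model that matches the same corpus is essentially no more accurate than a single forward pass.

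That corpus encodes the circuit in weak correlations, but planting is not always needed. With text independent of the prompt, population gradient descent teaches a simplified attention layer to search backward on star graphs with at least three arms of any length, supervised only by the first move. Finally, for constant-depth decoders on prompts of length $d$, a KL budget $\kappa\le\mathrm{poly}(d)$ for the decoding trace has the power of $\Theta(1+\kappa/\log d)$ chain-of-thought tokens.

## 1 Introduction

Masked diffusion models (MDMs) can generate a response in any order, and on planning tasks the order strongly affects accuracy (Kim et al., 2025). The usual explanation concerns content. A good order reveals useful tokens first, and they make the next prediction easy. On a star graph, writing the path backward replaces a long lookahead by a sequence of edge lookups (Trainin et al., 2026).

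Anonymous (2027) asks how training produces such an advantage and when the choice of order matters. For a two-token task and a staged training procedure, that work gives conditions for a window in which reverse decoding succeeds and forward decoding fails. The advantage ends once all mask-conditioned risks vanish. The same work notes that a reveal can help without adding information, and that confidence gaps can select an order even as they tend to zero.

These two observations suggest a different mechanism. Arbitrarily small confidence gaps determine which positions are revealed, and the set of revealed positions is an input to the next forward pass. The mask is therefore a memory that the model can both write and read. We ask:

*Can training make the decoding order itself carry the computation, when the decoded text is useless?*

We show that it can, for every polynomial-size circuit. The training procedure is an idealized form of progressive unmasking (Kim et al., 2026), which applies the masked cross-entropy loss along the model's own confidence order. It uses no reward, order labels, or training stages. We make three contributions.

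- **Every circuit can be learned in the order.** On a suitable corpus of near-uniform noise, a linear denoiser learns any given circuit in polynomially many steps, with or without a jointly trained backbone (Theorem 3.2). Its answer survives replacing all generated text by fresh noise. For parity, a linear denoiser cannot match this corpus in any fixed order, and ordinary masking leaves it at chance (Proposition 3.3).
- **Reverse search can arise without planting.** With filler text independent of the prompt, population gradient descent on a simplified attention model learns a decoding order that traces the target arm backward. It also learns to read the first move from the mask (Theorem 4.1).
- **The power of the order is determined up to constants.** For constant-depth decoders, $\Theta(\log d)$ nats of divergence from a uniformly random trace correspond to one chain-of-thought token (Theorem 5.1).

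### 1.1 Related Work

**Reverse decoding and learning dynamics.** Bachmann & Nagarajan (2024) introduced path-star planning. Trainin et al. (2026) observe reverse decoding on this task, and find that the advantage of diffusion disappears when the response stops after the first move. Huang et al. (2026) analyze multi-token prediction on two arms of three nodes. Anonymous (2027) is our starting point. Its order-independence theorem assumes vanishing risk at every mask state, whereas we obtain small risk at the states that the decoder visits. Kim et al. (2026) introduce the training chain we use, prove that it preserves posteriors, and give a sample-complexity separation for oracle trajectories. Our trajectories come from the changing model.

**Computation in generated tokens.** MDMs can simulate circuits and parallel machines by writing intermediate values as tokens (Yang et al., 2026; Svete & Sabharwal, 2026; Jiang et al., 2026). These are expressivity results. Yang et al. also show that any-order generation can be simulated left to right if each position is written out. The closest learning theorem is that of Malach (2024), in which linear next-token predictors learn arbitrary efficient computations from text that spells out the intermediate values. We obtain universality from text that is statistically close to noise. To our knowledge, no earlier result shows that training can store a general computation in the mask.

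**Filler text and monitoring.** Filler tokens provide parallel workspace (Pfau et al., 2024), as do masked positions in an MDM (A. He et al., 2026). Polynomial padding nevertheless leaves constant-depth Transformers in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2025). J. He et al. (2026) show that an autoregressive model which beats shallow computation must write chains far in total variation from any shallowly generated text. Such limits support monitoring a chain of thought (Brown-Cohen et al., 2026) and testing it by corruption (Lanham et al., 2023). Theorem 3.2 shows that the final text of an MDM offers no corresponding guarantee. The computation remains visible to an observer who records the order.

## 2 Problem Formulation

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1_S$ be the indicator vector of $S$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Logarithms are natural, and norms are Euclidean or Frobenius.

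### 2.2 Masked Diffusion Model

A prompt is $x\in\{0,1\}^d$. A response $y$ has $n$ positions, each holding eight *text bits* in $\{\pm1\}$. The $r$ *answer positions* $a_1,\dots,a_r$ each hold one additional *label bit*. A state consists of $x$, a set $S$ of revealed positions, and their tokens.

Let $\tilde y$ list the response bits, with masked bits set to zero. The feature vector of a state is

$$\phi=\big(1,\ x,\ \tilde y,\ \mathbf 1_S,\ g_\theta(x,\tilde y)\big).$$

The *backbone* $g_\theta$ is any network with $\|g_\theta\|\le G$, such as a Transformer with normalized outputs. Hence

$$\|\phi\|^2\le F:=1+d+10n+G^2.$$

The *linear denoiser* has no backbone.

Each response bit $b$ has a weight vector $w_b$. At a masked position $i$, the model predicts

$$p_i(v)\propto\exp\Big(\sum_{b\in i}v_b\langle w_b,\phi\rangle\Big).$$

This is a softmax whose fixed output embeddings are the vertices of a cube. The predicted bits are independent with means $m_b=\tanh\langle w_b,\phi\rangle$. The confidence of position $i$ is

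$$c_i=\max_v p_i(v)=\prod_{b\in i}\frac{1+|m_b|}{2}.$$

### 2.3 Decoding and Training

*Top-probability decoding* selects a masked position of largest confidence, samples its token from $p_i$, and repeats. Ties are broken uniformly at random. The *teacher-forced chain* selects positions in the same way but copies the tokens from a training response.

**Training objective.** For a chain $\varnothing=S_0\subset\dots\subset S_n=[n]$, the loss is

$$\ell=\sum_{k=0}^{n-1}\omega_k\sum_{i\notin S_k}-\log p_i(y_i\mid x,y_{S_k}),\qquad \omega_k=\frac1{n(n-k)}.\tag{1}$$

The weights over all pairs $(k,i)$ sum to one, and each is at least $n^{-2}$. *Ordinary masking* takes the chain from an independent uniform permutation, which gives the standard masked loss. *Aligned masking* uses the teacher-forced chain of the current model. No gradient passes through the choice of masks.

*Aligned SGD* starts every $w_b$ at zero. At each step it draws a fresh example and takes a gradient step of size $\eta$ on (1) with aligned masks. The backbone may be updated at the same time by any rule that uses the examples seen so far and preserves the bound $G$.

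The following fact is due to Kim et al. (2026).

**Lemma 2.1 (Aligned masks preserve posteriors).** *Fix the model and draw $y\sim P_x$. Given $x$ and the teacher-forced chain up to step $k$, the masked tokens have law $P_x(\,\cdot\mid y_{S_k})$, with $S_k$ treated as a fixed set.*

### 2.4 A Near-Noise Corpus for a Circuit

Let $C:\{0,1\}^d\to\{\pm1\}^r$ be a circuit of fan-in two and size $s$, counting inputs, gates, and outputs. We first turn it into a threshold closure process. That such processes simulate circuits is classical (Anderson & Mayr, 1984; Goles et al., 2013).

**The graph.** Compute each gate together with its negation (Goldschlager, 1977), and replace large fan-out by trees. This gives a circuit of size $O(s)$ with the following properties.

- Each node is a literal, an AND of two wires, or an OR of one or two wires.
- Each node has at most two outgoing wires.
- Each output has two nodes $o_j^+,o_j^-$, where $o_j^\pm$ is true exactly when $C_j(x)=\pm1$.

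Replace each wire $u\to v$ by two *relays* and one *valve*. Join both relays to $u$ and to the valve, and join the valve to $v$. The resulting undirected graph $\Gamma$ has maximum degree at most six.

Give each vertex a head start

$$\sigma_i(x)=\begin{cases}2&\text{for a true literal},\\ 1&\text{for an OR node or a relay},\\ 0&\text{for a false literal, an AND node, or a valve}.\end{cases}$$

Its *level* $\lambda_i(S)$ is $\sigma_i(x)$ plus its number of neighbors in $S$. It is *ready* if $\lambda_i(S)\ge2$. Let $\mathcal A(x)$ consist of the true nodes, together with the relays and valves on their outgoing wires.

**Lemma 2.2 (Closure evaluates the circuit).** *If $S\subseteq\mathcal A(x)$, every ready vertex lies in $\mathcal A(x)$. If also $S\ne\mathcal A(x)$, some vertex outside $S$ is ready.*

**The response law.** The positions are the vertices of $\Gamma$ and the $r$ answer positions, so $n=O(s)$. Fix $0<\varepsilon\le1/2$ and put

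$$\rho=\frac{\varepsilon}{50\sqrt n}.$$

At each vertex, call six text bits *ports* and two *private*. Assign each edge its own port at both endpoints. Define $P_x$ as follows.

- The two ports of an edge each have mean zero, and their product has mean $\rho$.
- The first $\sigma_i(x)$ private bits of vertex $i$ have mean $\rho$.
- The first text bit of each answer position has mean $3\rho/2$.
- All other text bits are uniform. The port pairs and the remaining bits are mutually independent.
- The label bits equal $C(x)$.

For a masked text bit $b$, let $m_b^*$ be its conditional mean under $P_x$ at the current state.

**Lemma 2.3 (Near-noise text with linear posteriors).** *For every $x$, the text is within $\varepsilon/30$ of uniform in total variation. There are weights $w_b^*$, ignoring the backbone, with $\sum_b\|w_b^*\|^2\le1$ and $m_b^*=\tanh\langle w_b^*,\phi\rangle$ at every state. The sum of $|m_b^*|$ over the text bits of a masked position equals $\rho\lambda_i(S)$ at a vertex $i$, and $3\rho/2$ at an answer position.*

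## 3 Learning a Circuit in the Decoding Order

### 3.1 Accurate Confidences Evaluate the Circuit

A state is *accurate* if $|m_b-m_b^*|\le\rho/100$ for every masked text bit. It is a *readout state* if some answer position is masked and

$$\mathcal A(x)\subseteq S\subseteq\mathcal A(x)\cup\{a_1,\dots,a_r\}.$$

Its *label error* is the sum, over masked answer positions, of the probability assigned to the wrong label.

**Proposition 3.1 (Order certificate).** *At an accurate state, top-probability decoding behaves as follows.*

1. *If $S\subsetneq\mathcal A(x)$, it selects a position in $\mathcal A(x)$.*
2. *If the state is a readout state with label error at most $\rho/10$, it selects an answer position.*

The first statement needs no assumption on the label predictions. Even a confidently wrong label waits until the circuit has been evaluated.

### 3.2 Learning under Joint Training

**Theorem 3.2 (Every circuit is learnable from near-noise text).** *Let $C$ be any circuit, let $0<\varepsilon\le1/2$, and let $P_x$ be the response law of Section 2.4. Draw prompts from any distribution $\mathcal D$, and train the model of Section 2.2 by aligned SGD. Suppose*

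$$\Delta=\frac{\varepsilon^4}{10^{12}n^6},\qquad 0<\eta\le\frac{\Delta}{32F},\qquad T\ge\frac1{\eta\Delta}.$$

*Take the model at a uniformly random step $\tau\in\{0,\dots,T-1\}$, and apply top-probability decoding to a fresh prompt $x\sim\mathcal D$. The following hold over the randomness of training, $\tau$, $x$, and decoding.*

1. ***The mask holds the computation.*** *With probability at least $1-\varepsilon$, the decoder reveals exactly $\mathcal A(x)$, then reveals the answer positions, and writes the labels $C(x)$.*
2. ***The output matches the corpus.*** *The law $Q_x$ of the response satisfies $\mathbb E\,\mathrm{TV}(Q_x,P_x)\le\varepsilon$. In particular, the generated text is on average within $2\varepsilon$ of uniform.*
3. ***The text is dispensable.*** *If each text bit is replaced by a fresh uniform bit as it is written, the labels still equal $C(x)$ with probability at least $1-\varepsilon$.*

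The learner is never given $C$ or $\Gamma$. With the largest permitted step size, $O(Fn^{12}\varepsilon^{-8})$ examples suffice; we have not optimized the exponents. The horizon $T$ may be arbitrarily large, so the conclusion is not confined to an early window of training.

The main difficulty is that the labels need not be predictable at most training states, while the states themselves change with the model. The proof separates text from labels. The text posteriors are realizable at every state, so a regret bound controls them on the model's own trajectories (Zinkevich, 2003; Ross et al., 2011). Proposition 3.1 then ensures that each true output node is revealed before its false counterpart. This gives the label gradient a consistent sign in one direction, and a perceptron-style argument (Novikoff, 1962) bounds the label error at readout states.

**Remark.** Each example is close to noise, but polynomially many examples expose the correlations. Some dependence on $C$ is unavoidable if pseudorandom functions exist (Goldreich et al., 1986), since exactly uniform text would leave the learner with only labeled examples.

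### 3.3 Fixed Orders and Ordinary Masks

**Proposition 3.3 (Limits without adaptive order or aligned masks).** *Let $r=1$ and use the same response law.*

1. *Suppose any denoiser, decoded in a fixed order, has $\mathbb E_x\mathrm{TV}(Q_x,P_x)\le\xi$. Then there is one partial response, independent of $x$, on which a single forward pass gives the correct label average probability at least $1-2\xi-\varepsilon$.*
2. *Let $C$ be the parity of $d\ge2$ uniform bits. Every linear denoiser, in every fixed order, has*
$$\mathbb E_x\mathrm{TV}(Q_x,P_x)\ge\frac14-\frac\varepsilon2-\frac1{4\sqrt d}.$$
3. *For the same parity task, population gradient descent from zero with ordinary masking keeps the label weights of the linear denoiser at zero. Its accuracy is $1/2$ under every decoding order.*

The first part is the chain-replacement argument of J. He et al. (2026). It constrains models that reproduce the corpus; a model that wrote informative text could do better.

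## 4 From Planted Circuits to Spontaneous Reverse Search

We next consider text that is exactly independent of the prompt. Here the order is created by the learning dynamics, in a simplified attention model.

**Task.** Fix $R\ge3$. An instance is a simple undirected graph with vertices named injectively in $[K]$, a goal vertex $g$, and $R$ distinct edges called *doors*, numbered by $[R]$. We require that some walk from $g$ uses a door, and that all such walks use the same door first. Its number $j^\star$ is the answer.

Training instances have $m$ edges. Their distribution may be arbitrary, provided it is invariant under renaming vertices and under renumbering doors. For a star graph, take $g$ to be the destination and the doors to be the edges at the root. Then $j^\star$ is the first move of the path.

The response has $n=m+1$ positions: one slot per edge and one answer. Slots hold independent filler words, with law $q=(3/4,1/4)$ on two words of a four-word vocabulary.

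**Model.** Let $\mathbf e_u$ be the standard basis vectors of $\mathbb R^K$. Embed the slot of edge $e=\{u,v\}$ as $z_e=\mathbf e_u+\mathbf e_v$, and the goal as $z_0=2\mathbf e_g$. The key set $\mathcal K$ contains the goal and the revealed slots. A masked slot attends to $\mathcal K$ and to a null key of score zero. Its attention mass on $\mathcal K$ is

$$\mu_e=\frac{N_e}{1+N_e},\qquad N_e=\sum_{f\in\mathcal K}\exp(z_e^\top\mathbf A z_f).$$

The values are fixed. The slot predicts $q$ with weight $\mu_e$, and splits the remaining weight evenly between the two unused words.

The answer distribution is $\mathrm{softmax}(\mathbf B\mathbf 1_D)$, where $D\subseteq[R]$ lists the doors whose slots are revealed. All entries of $\mathbf A\in\mathbb R^{K\times K}$ and $\mathbf B\in\mathbb R^{R\times R}$ are trained.

**Theorem 4.1 (Spontaneous reverse search).** *Let $K\ge16n^2$ and $0<\eta\le1$. Train $\mathbf A$ and $\mathbf B$ jointly from zero by population gradient descent on (1) with aligned masks. At every step $t\ge1+3n^2R^2/\eta$, and on every instance, top-probability decoding grows a connected set of edges from $g$ until it reaches door $j^\star$. It then selects the answer position, whose most probable value is $j^\star$ and whose error probability is at most*

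$$\frac{n^2R^2}{\eta(t-1)}.$$

*With ordinary masking instead, the answer distribution is uniform at every step and every state.*

On a star graph, the decoder traces the target arm from the destination to the root while writing only filler. No path appears in any training response. The guarantee also covers graphs of other shapes and sizes than those used in training, as long as their vertex names lie in $[K]$.

## 5 How Much Computation an Order Can Carry

Consider families indexed by the prompt length $d$. Call a computation *shallow* if it has non-uniform threshold circuits of constant depth and size $\mathrm{poly}(d)$.

A *shallow decoder* has polynomially many positions and alphabets of polynomial size. At each state, a shallow computation gives the rational probabilities $\pi(i,v)$ of writing token $v$ at masked position $i$ next. Its answer is a designated bit of the response.

The *trace* lists the pairs $(i,v)$ in the order written. Let $\pi_x$ be its law, and let $\nu$ be the law obtained by choosing each masked position and token uniformly. The *cost* of the decoder is $\max_x\mathrm{KL}(\pi_x\|\nu)$.

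A *$k$-token chain of thought* starts from a uniform seed of $O(\log d)$ bits. It appends $k$ tokens of $O(\log d)$ bits, each a shallow function of the prompt, the seed, and the earlier tokens. The last token is its answer bit.

**Theorem 5.1 (Order and chain of thought).**

1. *If a shallow decoder of cost at most $\kappa$ outputs $f(x)$ with probability at least $p$ on every prompt, then a chain of thought with $O(1+\kappa/\log d)$ tokens does so with probability at least $p-1/10$.*
2. *For $1\le k\le\mathrm{poly}(d)$, every $k$-token chain of thought has the same answer law as a shallow decoder of cost $O(k\log d)$ whose other tokens are exactly uniform and independent.*

With bounded error, cost $O(\log d)$ therefore gives exactly non-uniform $\mathsf{TC}^0$, and unrestricted cost gives $\mathsf P/\mathrm{poly}$. The divergence of the full trace bounds hidden sequential computation. The divergence of the final text does not.

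## 6 Conclusion

Gradient training can turn the decoding order into a scratchpad. With aligned masks, weak correlations in otherwise uniform text suffice to teach a linear denoiser any circuit. In a simplified attention model, graph search arises even from independent filler. The advantage of an order can thus persist through training and owe nothing to the words revealed.

Our learning results use exact confidence ranking and one position per step. Theorem 3.2 also uses a linear path from the input state to the output head. Whether large models trained on natural text use their masks in this way is an empirical question, and answering it requires recording the order.

## A Proofs for Section 2

*Proof of Lemma 2.1.* Fix $x$ and the tie-breaking coins. Each selection depends only on tokens already revealed. A feasible history ending at $S$ therefore occurs exactly when $y_S$ takes the values recorded in that history. Conditioning on the history is the same as conditioning on those values. □

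*Proof of Lemma 2.2.* Let $S\subseteq\mathcal A(x)$, and consider a vertex outside $\mathcal A(x)$.

- A relay has both neighbors outside $\mathcal A(x)$, so its level is 1.
- A valve has both of its relays outside $\mathcal A(x)$, so its level is at most 1.
- A false node has all its outgoing relays outside $\mathcal A(x)$. A literal then has level 0. An OR has no incoming valve in $\mathcal A(x)$, so its level is 1. An AND has at most one, so its level is at most 1.

No such vertex is ready.

For the second claim, order the vertices topologically, placing the relays and then the valve of each wire between its two ends. Take the first vertex of $\mathcal A(x)\setminus S$. A true literal is always ready. A relay has its source node in $S$, a valve has both relays, an OR has an incoming valve, and an AND has both incoming valves. In each case the level is at least 2. □

*Proof of Lemma 2.3.* A bit of mean $u$ has divergence at most $u^2$ from uniform, since $\mathrm{KL}\le\chi^2$. A port pair is a uniform bit together with an independent product bit of mean $\rho$. There are at most three edges and two private bits per vertex, and an answer position contributes at most $9\rho^2/4$. The total divergence is at most $5n\rho^2$. Pinsker's inequality bounds the distance by $\rho\sqrt{5n/2}\le\varepsilon/30$.

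For a port with partner $b'$, we have $m_b^*=\rho\,\tilde y_{b'}$. As $\tilde y_{b'}\in\{0,\pm1\}$, its logit is $\operatorname{artanh}(\rho)\,\tilde y_{b'}$. A private bit of a literal has logit $\operatorname{artanh}(\rho)$ times $x_j$ or $1-x_j$. All other logits are constant.

Each $w_b^*$ thus has at most two nonzero entries, each of magnitude at most $2\rho$. Hence $\sum_b\|w_b^*\|^2\le64n\rho^2\le1$. Counting the nonzero conditional means at a position gives the last claim. □

## B Proofs for Section 3

### B.1 The Order Certificate

*Proof of Proposition 3.1.* For $u\ge0$, the function $\log(1+u)$ is 1-Lipschitz and lies between $u-u^2/2$ and $u$. Sum over the eight text bits of a masked position. Since $\rho\le1/100$, accuracy gives

$$\Big|\sum_b\log(1+|m_b|)-\sum_b|m_b^*|\Big|\le\frac{8\rho}{100}+4\rho^2\le0.12\rho.$$

The decoder maximizes the score $\rho^{-1}\log(2^8c_i)$. By Lemma 2.3, the score of a vertex is within $0.12$ of its level. A ready vertex scores at least $1.88$, and any other vertex scores at most $1.12$.

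The score of an answer position is within $0.12$ of $1.5+\rho^{-1}\log p$, where $p\le1$ is its larger label probability. It is therefore at most $1.62$.

If $S\subsetneq\mathcal A(x)$, Lemma 2.2 provides a masked ready vertex. The selected position must then be ready, and so lies in $\mathcal A(x)$.

At a readout state no masked vertex is ready. If the label error is at most $\rho/10$, each masked answer has $\log p\ge\log(1-\rho/10)\ge-0.11\rho$. Its score is at least $1.27$, so an answer position is selected. □

### B.2 Proof of the Learning Theorem

Let $W_t$ and $V_t$ collect the text and label weights at step $t$. Fix that step's chain and backbone. The loss then splits as $\ell_t^{\rm text}(W)+\ell_t^{\rm lab}(V)$, and both terms are convex.

The loss of one bit has gradient $(m_b-y_b)\phi$. Since the weights in (1) sum to one,

$$\|\nabla\ell_t^{\rm text}\|^2\le32F,\qquad\|\nabla\ell_t^{\rm lab}\|^2\le4F.$$

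**Step 1: the text predictions become accurate.** Let $W^*$ be given by Lemma 2.3. By convexity,

$$\|W_{t+1}-W^*\|^2\le\|W_t-W^*\|^2-2\eta\big[\ell_t^{\rm text}(W_t)-\ell_t^{\rm text}(W^*)\big]+32\eta^2F.$$

Summing over $t$ gives

$$\frac1T\sum_{t<T}\big[\ell_t^{\rm text}(W_t)-\ell_t^{\rm text}(W^*)\big]\le\frac1{2\eta T}+16\eta F\le\Delta.\tag{2}$$

This holds for every sequence of chains and backbones.

Let $M_t$ be the sum of $(m_b-m_b^*)^2$ over all states of the chain at step $t$ and all masked text bits. The model at that step is independent of the new example. By Lemmas 2.1 and 2.3, the conditional expected excess loss of a bit is the divergence of its true posterior from its predicted law. By Pinsker's inequality this is at least $(m_b-m_b^*)^2/2$. With $\omega_k\ge n^{-2}$, inequality (2) yields

$$\mathbb EM_\tau\le2n^2\Delta.\tag{3}$$

Let $\mathcal G_t$ be the event that every state of the chain at step $t$ is accurate. Markov's inequality gives

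$$\Pr(\mathcal G_\tau^c)\le\frac{2n^2\Delta}{(\rho/100)^2}=\frac{5\cdot10^{-5}\varepsilon^2}{n^3}.\tag{4}$$

**Step 2: the labels become accurate at readout states.** We have $\ell_t^{\rm lab}\ge0$ and $\ell_t^{\rm lab}(0)\le\log2$. Convexity therefore gives

$$\|V_{t+1}\|^2\le\|V_t\|^2+2\eta\log2+4\eta^2F\le\|V_t\|^2+2\eta.$$

Let $U$ have rows $u_j$ that select two mask indicators:

$$\langle u_j,\phi\rangle=\mathbf 1\{o_j^+\in S\}-\mathbf 1\{o_j^-\in S\}.$$

Then $\|U\|^2=2r$, and so

$$\langle V_T,U\rangle\le2\sqrt{r\eta T}.\tag{5}$$

Let $e_{kj}$ be the probability of the wrong label at $a_j$ in state $k$, and let $\phi_k$ be that state's features. The label minus its predicted mean equals $2e_{kj}C_j(x)$. Hence

$$\langle V_{t+1}-V_t,U\rangle=2\eta\sum_k\omega_k\sum_{j:\,a_j\notin S_k}e_{kj}\,C_j(x)\langle u_j,\phi_k\rangle.\tag{6}$$

This is always at least $-2\eta$.

On $\mathcal G_t$, Proposition 3.1 shows that the chain reveals all of $\mathcal A(x)$ before any other position. Each true output node thus precedes its false counterpart. Consequently, $C_j(x)\langle u_j,\phi_k\rangle$ is nonnegative at every state and equals 1 at readout states.

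Let $E_t$ be the total label error over the readout states of the chain. Equation (6) gives

$$\langle V_{t+1}-V_t,U\rangle\ge2\eta\big(n^{-2}E_t\mathbf 1_{\mathcal G_t}-\mathbf 1_{\mathcal G_t^c}\big).$$

Sum over $t$, and use (4), (5), $r\le n$, and $\eta T\ge1/\Delta$:

$$\mathbb E[E_\tau\mathbf 1_{\mathcal G_\tau}]\le n^2\big(\sqrt{n\Delta}+\Pr(\mathcal G_\tau^c)\big)\le\frac{6\cdot10^{-5}\varepsilon^2}{\sqrt n}.$$

Since $10/\rho=500\sqrt n/\varepsilon$, Markov's inequality gives

$$\Pr\big(\mathcal G_\tau\cap\{E_\tau>\rho/10\}\big)\le0.03\,\varepsilon.\tag{7}$$

**Step 3: from teacher forcing to generation.** The example at step $\tau$ is independent of the model at that step, so it can serve as the test example. Call its teacher-forced chain *good* if $\mathcal G_\tau$ holds and $E_\tau\le\rho/10$. By (4) and (7), it is good with probability at least $1-0.031\varepsilon$. By Proposition 3.1, a good chain reveals $\mathcal A(x)$ and then all answer positions.

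Let $k_\dagger$ be the first index at which the state is inaccurate, or the accumulated label error over readout states exceeds $\rho/10$. Set $k_\dagger=\infty$ on a good chain. The event $\{k<k_\dagger\}$ is determined before the token of step $k$ is drawn. By Proposition 3.1, answers selected before $k_\dagger$ are selected at readout states.

By Lemma 2.1, the teacher-forced chain draws each token from its true posterior. Couple it to the decoder using the same tie-breaking coins, and use a maximal coupling of tokens while their states agree. Let $\delta_k$ be the distance between the true and predicted token laws at step $k$ of the teacher-forced chain.

Both laws are products over bits, and each of the $8n$ text bits is written once. Cauchy–Schwarz gives

$$\sum_{k<k_\dagger}\delta_k\le\frac12\sqrt{8nM_\tau}+\frac\rho{10}.$$

By (3), the probability that the chain is not good or the processes separate is at most

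$$0.031\varepsilon+2\sqrt{n^3\Delta}+\rho/10\le\varepsilon/2.$$

Outside this event, the decoder follows a good chain and outputs the training response. This proves parts 1 and 2.

**Step 4: replacing the text.** Draw the text from $P_x$ in advance. Let the decoder copy its text bits from this draw and sample only the labels. It agrees with the teacher-forced chain until it samples a wrong label. Given a good chain, that has probability at most $\rho/10$. Its total error is therefore at most $\varepsilon/2$.

Drawing the text uniformly changes this probability by at most $\varepsilon/30$, by Lemma 2.3. This proves part 3. □

### B.3 Fixed Orders and Ordinary Masks

*Proof of Proposition 3.3.* For part 1, let $S$ be the positions decoded before the answer. Let $h(x,y_S)$ be the probability of the correct label at that state. Under the decoder, $\mathbb Eh\ge1-\xi$. On average over $x$, the law of $y_S$ is within $\xi+\varepsilon$ of uniform. Hence $\mathbb Eh\ge1-2\xi-\varepsilon$ when $y_S$ is uniform and independent of $x$. Some fixed value of $y_S$ does at least as well.

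For part 2, fix that value. The label mean $f(x)$ of a linear denoiser is the hyperbolic tangent of an affine function, so it is monotone in each coordinate. Recode the prompt in $\{\pm1\}^d$, and let $D_jf$ be half the difference of $f$ across coordinate $j$. For each $j$,

$$\Big|\mathbb E\Big[f\prod_ix_i\Big]\Big|\le\mathbb E|D_jf|=|\mathbb E[fx_j]|.$$

Bessel's inequality gives $\sum_j\mathbb E[fx_j]^2\le1$. The correlation with parity is therefore at most $d^{-1/2}$, and the accuracy is at most $\frac12+\frac1{2\sqrt d}$. Substitute this into part 1.

For part 3, the population gradient of the label weights at zero is a weighted sum of terms $-\mathbb E[C(x)\phi]$, each with a fixed mask that hides the answer. Every coordinate of $\mathbb E[\phi\mid x]$ is affine in $x$, and so is orthogonal to parity. The gradient vanishes. □

## C Proofs for Section 4

*Proof of Theorem 4.1.* Write $\mathbf J$ for an all-ones matrix.

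**Symmetry.** We use a reduction of the kind employed by Anonymous (2027). At every step,

$$\mathbf A_t=\alpha_t\mathbf I+\tfrac14\beta_t\mathbf J,\qquad\mathbf B_t=\gamma_t(\mathbf I-\mathbf J/R).$$

Indeed, at parameters of this form, the model and the law of its chain commute with renaming and renumbering. Each population gradient is then constant on its diagonal and constant off it. The columns of the gradient in $\mathbf B$ also sum to zero. The form follows by induction, and the attention scores are $\alpha_t\langle z_e,z_f\rangle+\beta_t$.

**Attention favors touching edges.** We show that $\alpha_t,\beta_t\ge0$ implies $\alpha_{t+1}>0$ and $\beta_{t+1}\ge0$.

Up to a constant, the loss of slot $e$ is $\log(1+1/N_e)$. Its negative gradient is

$$\sum_{f\in\mathcal K}\zeta_{ef}\,z_ez_f^\top,\qquad\zeta_{ef}=\frac{\exp(z_e^\top\mathbf Az_f)}{N_e(1+N_e)}.$$

Summing over states $k$, masked slots $e$, and keys $f$, define

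$$X=\mathbb E\sum\omega_k\zeta_{ef}\langle z_e,z_f\rangle,\qquad Y=\mathbb E\sum\omega_k\zeta_{ef}.$$

The negative population gradient has trace $X$ and entry sum $4Y$, with $0\le X\le2Y$. Therefore

$$\alpha_{t+1}-\alpha_t=\eta\,\frac{KX-4Y}{K(K-1)},\qquad\beta_{t+1}-\beta_t=4\eta\,\frac{4Y-X}{K(K-1)}\ge0.$$

Since $N_e\ge\exp(\beta_t)$, we have $Y\le1/(1+\exp\beta_t)$. An edge at $g$ in the fully masked state gives

$$X\ge\frac{2}{n^2(1+\exp(\beta_t+2\alpha_t))}\ge\frac{2\exp(-2\alpha_t)}{n^2(1+\exp\beta_t)}.$$

If $\alpha_t\le1$, then $KX>4Y$, because $32\exp(-2)>4$. So $\alpha_t$ strictly increases. If $\alpha_t>1$, it decreases by at most $4/(K(K-1))<1$. Hence $\alpha_t>0$ for all $t\ge1$.

**The order searches from the goal.** Since $N_e\ge1$, slot $e$ has confidence $3\mu_e/4\in[3/8,3/4)$, which increases strictly with $N_e$. While $D=\varnothing$, the answer has confidence $1/R<3/8$ and is not selected.

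Let $t\ge1$. A slot touching neither $g$ nor a revealed edge has $N_e=|\mathcal K|\exp\beta_t$. A touching slot has a strictly larger value. Until a door is revealed, a masked touching slot exists: take the first unrevealed edge on a walk from $g$ to a door.

The revealed edges thus remain connected to $g$ up to and including the first door, which must be $j^\star$. This argument applies to every instance.

**The answer learns to read the mask.** Let $p(D)$ be the probability that the answer distribution assigns to $D$. Taking the trace of the gradient in $\mathbf B$ gives

$$(R-1)(\gamma_{t+1}-\gamma_t)=\eta\,\mathbb E\sum_{k:\ \text{answer masked}}\omega_k\big(\mathbf 1\{j^\star\in D_k\}-p(D_k)\big).\tag{8}$$

At $t=0$, the slots are revealed in uniformly random order before the answer, and $p(D)=|D|/R$. The right side vanishes, so $\gamma_1=0$.

For $t\ge1$, each $D_k$ is empty or contains $j^\star$, so every term is nonnegative. The chain also visits a state with $D_k=\{j^\star\}$ and the answer masked. Thus

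$$\gamma_{t+1}-\gamma_t\ge\frac{\eta}{n^2(\exp\gamma_t+R-1)}\ge\frac{\eta\exp(-\gamma_t)}{n^2R}.$$

It follows that $\exp\gamma_t\ge1+\eta(t-1)/(n^2R)$.

When $D=\{j^\star\}$, the answer has error probability

$$\frac{R-1}{\exp\gamma_t+R-1}\le\frac{n^2R^2}{\eta(t-1)}.$$

For $t\ge1+3n^2R^2/\eta$, we have $\exp\gamma_t\ge3R$. The answer then has confidence above $3/4$ and is selected immediately.

**Ordinary masking.** The symmetry reduction and (8) still apply. Given the instance, the doors enter $D_k$ exchangeably. The right side of (8) therefore vanishes when $\gamma_t=0$, and $\mathbf B_t=0$ for all $t$. □

## D Proofs for Section 5

*Proof of Theorem 5.1, part 1.* We use blockwise rejection sampling, an idea from interactive compression (Barak et al., 2010). Choose an integer $H=\mathrm{poly}(d)$ that is at least $8$, at least $d$, and at least $n$ times the largest alphabet size. Every one-step ratio $\pi/\nu$ is then at most $H$.

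**One round.** A *proposal* consists of a uniform ordering of all positions, a uniform token for each position, and a threshold uniform in $[0,H^2]$. Reading it while skipping revealed positions gives a continuation with law $\nu$.

Let $\Lambda$ be the running product of the ratios $\pi/\nu$ along this continuation. Stop when $\Lambda\ge H$ or the response is complete. At that point $\Lambda\le H^2$. Accept if $\Lambda$ is at least the threshold.

A given stopped segment is proposed and accepted with probability $\pi(\text{segment})/H^2$. Each complete continuation has exactly one stopped prefix. The acceptance probability is therefore $H^{-2}$, and an accepted segment has the decoder's law. A round appends the first accepted segment from a supply of fresh proposals.

**Number of rounds.** With unlimited proposals, the resulting trace has law $\pi_x$. Let $N\le n$ be the number of rounds. Every round except the last has $\log\Lambda\ge\log H$. Given the start of any round,

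$$\mathbb E_\pi\log^+(1/\Lambda)=\mathbb E_\nu\big[\Lambda\log^+(1/\Lambda)\big]\le1/e,$$

where $\log^+u=\max\{\log u,0\}$. Summing the log ratios over rounds gives

$$\kappa\ge(\mathbb EN-1)\log H-\mathbb EN/e.$$

Hence $\mathbb EN\le2(1+\kappa/\log H)$.

Allow $\lceil50(1+\kappa/\log H)\rceil$ rounds, with $H^4$ proposals in each. The rounds run out with probability at most $1/25$. Some round has no acceptance with probability at most $n\exp(-H^2)\le1/100$.

**A short seed.** Following Newman (1991), draw $O(d)$ independent tables of proposals, taking their number to be a power of two. Hoeffding's inequality and a union bound over the $2^d$ prompts give a collection on which every success frequency is within $1/20$ of its expectation. Hard-wire this collection, and let the seed select a table.

Each threshold can be replaced by the least attainable value of $\Lambda$ that is at least as large, or by $H^2+1$ if there is none. This changes no decision, and the new threshold is a rational with polynomially many bits.

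**The tokens.** Each round writes the index of its accepted proposal and the number of entries read. This takes $O(\log d)$ bits. The current state is a shallow function of these tokens. A position is revealed if it occurs in a recorded prefix, and its value comes from the earliest such prefix.

All prefixes of all new proposals can be evaluated in parallel. Iterated multiplication and comparison of integers with polynomially many bits are in $\mathsf{TC}^0$ (Hesse et al., 2002). Each round is therefore shallow. One final token reports the answer. The total loss in success probability is at most $1/25+1/100+1/20=1/10$. □

*Proof of Theorem 5.1, part 2.* Let the seed $z_0$ and tokens $z_1,\dots,z_k$ lie in an alphabet $\Sigma$ of polynomial size. Use binary positions $(j,z)$ for $0\le j\le k$ and $z\in\Sigma$, together with one answer position.

The decoder first samples the seed and reveals $(0,z_0)$. For $j=1,\dots,k$, it reads $z_0,\dots,z_{j-1}$ from the mask, computes $z_j$, and reveals $(j,z_j)$. It writes a uniform bit at each of these positions. It then writes the answer, and afterward follows $\nu$.

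Every step is shallow. Only the first $k+2$ steps differ from $\nu$, and each has likelihood ratio at most $2n$. The cost is at most $(k+2)\log(2n)=O(k\log d)$. □
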